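# When Large Steps Save Samples: Exact Thresholds for Multi-Pass SGD on XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a large step-size lowers the number of samples that a neural network needs. We study the constant-width quadratic network that Taheri, Thrampoulidis and Mazumdar trained on the $d$-dimensional XOR distribution, with SGD now cycling through a fixed number of mini-batches. For every step-size, number of batches and level of label noise, we find the exact sample size at which learning in $O(\log d)$ steps becomes possible. We also find the number of steps needed and the limiting test error. Without noise, full-batch gradient descent stays at chance level below $1.2955\,d$ samples, whatever its step-sizes and running time. Cyclic SGD on the same loss has the same threshold in the limit of small steps, and a strictly smaller one for a range of step-sizes proportional to the width. With two batches sorted by label, $1.11\,d$ samples suffice to beat chance. Large steps therefore do save samples, but only in combination with mini-batches.

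## 1 Introduction

### 1.1 Overview

Neural networks are usually trained with large steps, small batches and several passes over the data. These choices save computation, and they are widely believed to help statistically as well. The second claim is difficult to prove. It requires a guarantee for SGD at a sample size where full-batch gradient descent (GD) fails, however it is tuned.

The XOR model of [Taheri et al., 2024] is a natural place to look for one. They show that a quadratic network of constant width $m$ learns XOR after $\log d$ steps of size $m$, each on a fresh batch of $d\log^{14}d$ samples. The kernel regime needs order $d^2$ samples. This comparison does not isolate the step-size, since many small steps also leave the kernel regime. We ask:

> *On a given training set and a given loss, can large-step SGD learn XOR when full-batch GD cannot?*

It can. Both methods have thresholds of order $d$, so the answer lies in the constants (Table 1).

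| | Method | Samples | Guarantee |
|---|---|---|---|
| [Glasgow, 2024] | one pass, ReLU | $d\,\mathrm{poly}(\log d)$ | vanishing error |
| [Taheri et al., 2024] | one pass, step $m$ | $d\log^{15}d$ | vanishing error |
| Thm. 2.1 | cyclic, any step $\eta m$ | $O_\varepsilon(d)$ | expected error $\varepsilon$ |
| Thms. 2.1, 2.2 | full batch, best schedule | $1.296\,d$ | sharp threshold |
| Thm. 2.1 | ten batches, step $m/15$ | $1.254\,d$ | sharp threshold |
| Thm. 2.4 | two label-sorted batches | $1.110\,d$ | better than chance |

*Table 1: Learning noiseless XOR. The thresholds are for beating chance.*

Our contributions are as follows.

- Theorem 2.1 gives the sample threshold, iteration threshold and limiting test error of cyclic SGD. It covers noisy labels, a case left open in [Taheri et al., 2024].
- Theorem 2.2 shows that no step-size schedule, momentum or weight decay lowers the threshold of full-batch GD. Corollary 1 shows that cyclic SGD goes strictly below it at every noise level.
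- Theorem 2.4 shows that sorting the data by label enlarges the gain.

### 1.2 Prior works

**XOR and data reuse.** The tangent kernel needs order $d^2$ samples for XOR [Wei et al., 2019], while one-pass SGD succeeds with $\widetilde O(d)$ [Glasgow, 2024; Taheri et al., 2024]. Reusing data can enlarge the class of learnable targets [Dandi et al., 2024]. For Gaussian index models, [Zhang et al., 2025] analyze full-batch GD as a power iteration. [Kovačević et al., 2026] show that it can succeed with $O(d)$ samples and $O(\log d)$ steps, improving on one-pass SGD. We show that multi-pass SGD can in turn improve on full-batch GD.

**Sharp thresholds.** Exact thresholds are known for spectral estimators with Gaussian inputs [Lu and Li, 2020; Mondelli and Montanari, 2019]. Our full-batch constant is the one that the formula of Lu and Li predicts for XOR. [Montanari and Wang, 2026] derive thresholds for full-batch training of two-layer networks, and [Ben Arous et al., 2022] find critical step-sizes for one-pass SGD. Cyclic SGD differs from these settings because it is governed by high powers of a non-normal random matrix.

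**SGD versus GD.** Numerical solutions of mean-field equations indicate that SGD can have a better recovery threshold than GD [Mignacco et al., 2021; Kamali and Urbani, 2023]. Worst-case separations are known for constructed convex losses [Amir et al., 2021]. [Smith et al., 2021] identify an implicit regularizer of SGD without replacement, and [Lok et al., 2025] study mini-batching in least squares through free probability. To our knowledge, ours is the first exact feature-learning threshold for multi-pass mini-batch SGD, and the first proof that such a threshold lies below that of GD.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $e_\pm=(e_1\pm e_2)/\sqrt2$ and $\xi_\pm=\langle e_\pm,x\rangle$. Limits are taken as $d\to\infty$ with all other parameters fixed, and constants $c,C>0$ may depend on those parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/d$.

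## 2 Main results

Let $x$ be uniform on $\{\pm1\}^d$. The label $y$ is $x(1)x(2)$, flipped independently with probability $p<1/2$. Put $\lambda=1-2p$. As in [Taheri et al., 2024], the network is
$$\Phi(w,x)=\frac1{2m}\sum_{i=1}^m a_i(x^\top w_i)^2 .$$
The signs $a_i$ are fixed with $\sum_i a_i=0$, the initial weights are independent $N(0,I/d)$ vectors, and the loss is $-y\Phi(w,x)$. We measure the test error against the clean label:
$$\mathrm{Err}(w)=\Pr_x\big(x(1)x(2)\,\Phi(w,x)\le0\big).$$

The training set consists of $B$ batches of $n=\lfloor\beta d\rfloor$ independent samples. Its size is $N=Bn$, and $N/d\to\alpha:=B\beta$. *Cyclic SGD* visits the batches in a fixed order with step-size $\eta m$:
$$w_i^{t+1}=(I+a_i\eta\,G_b)\,w_i^t,\qquad G_b=\frac1n\sum_{(x,y)\in\text{batch }b}y\,xx^\top,\qquad b=1+(t\bmod B).\tag{1}$$
The step-size of [Taheri et al., 2024] corresponds to $\eta=1$. Full-batch GD is the case $B=1$.

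### 2.1 The threshold of cyclic SGD

For $\theta\in(0,1)$, define
$$s(\theta)=1+\frac{\eta\lambda}{1-\theta^2+\eta\theta},\qquad 
\mathsf k(\theta)=\frac{\theta(1+\theta^2)}{\lambda(1-\theta^2)}\cdot\frac{s^B+1}{s+1},\qquad 
\mathsf A(\theta)=\frac{B(1-\theta^2)}{\lambda\theta\sum_{j=0}^{B-1}s^j},$$
where $s=s(\theta)$. By Lemma 3, the equation $\mathsf k=1$ has a unique root $\theta_c$, and $\mathsf A$ decreases strictly from $+\infty$ on $(0,\theta_c]$. With $s_c=s(\theta_c)$, the threshold is
$$\alpha_c(B,\eta):=\mathsf A(\theta_c)=\frac1{\lambda^2}\cdot(1+\theta_c^2)\cdot\frac{B\sum_{j=0}^{B-1}s_c^{2j}}{\big(\sum_{j=0}^{B-1}s_c^{j}\big)^2}.\tag{2}$$

**Theorem 2.1 (Phase transition of cyclic SGD).** *Fix an even $m\ge2$, an integer $B\ge1$, and $\eta,\alpha>0$, $\lambda\in(0,1]$. Let $T=O(\log d)$ be a multiple of $B$.*

*(i) If $\alpha\le\alpha_c$, then $\mathrm{Err}(w^T)\to1/2$ in probability.*

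*(ii) Suppose $\alpha>\alpha_c$. Let $\theta\in(0,\theta_c)$ solve $\mathsf A(\theta)=\alpha$, let $\tau\in(0,\infty)$ be given by Eq. 10, and set*
$$q=\frac{\mathsf k(\theta)}{1-\mathsf k(\theta)}\Big(1+\frac{2\lambda\theta}{1+\theta^2}\Big).$$
*If $\limsup T/\log d<\tau$, then $\mathrm{Err}(w^T)\to1/2$ in probability. If $\liminf T/\log d>\tau$, then $\mathrm{Err}(w^T)$ converges in distribution to*
$$\frac12\sum_{\pm}\Pr_{Z_1,Z_2}\Big(\mathsf F^{\pm1}\big(\sqrt{2/q}+Z_1\big)^2\le Z_2^2\Big)<\frac12 .\tag{3}$$
*Here $Z_1,Z_2$ are independent standard Gaussians, and $\mathsf F$ is the ratio of two independent $\chi^2_{m/2}$ variables.*

Above both thresholds, each neuron has squared cosine $1/(1+q)$ with $e_+$ or $e_-$, according to its sign. The variable $\mathsf F$ records the imbalance between the two groups of neurons at initialization. Since $q\to0$ as $\alpha\to\infty$, any fixed expected error is reached with $O(d)$ samples.

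Each factor in Eq. 2 has an interpretation.

- The first is the value of the optimal weak-recovery formula of [Mondelli and Montanari, 2019] when $\mathbb E[\xi_+^2\mid y]=1+\lambda y$. That formula is proved for Gaussian inputs, and we use it only as a benchmark.
- The second is the cost of reuse. The number $\theta_c$ measures how strongly a sample's past updates feed back into its present gradient.
- The third is the cost of weighting the batches unequally, in geometric progression with ratio $s_c$.

When $B\ge2$, increasing the step-size from zero lowers the second factor and raises the third.

#### 2.1.1 Comparison to full-batch GD

For $B=1$, the threshold does not depend on $\eta$:
$$\alpha_{\rm GD}=\frac{1+\theta_{\rm GD}^2}{\lambda^2},\qquad\text{where }\theta_{\rm GD}(1+\theta_{\rm GD}^2)=\lambda(1-\theta_{\rm GD}^2).$$
Without noise, $\alpha_{\rm GD}=1.29559\ldots$. This barrier applies to a much larger class of full-batch methods. Let $G=\frac1N\sum yxx^\top$, summed over the training set.

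**Theorem 2.2 (Full-batch barrier).** *Fix $m$ and $\alpha<\alpha_{\rm GD}$. Let $w_i=f_{a_i}(G)\,w_i^0$, where $f_\pm$ are real functions with $f_\pm(G)\ne0$. They may depend on $d$ and on the training set, but not on the initialization. Then $\mathrm{Err}(w)\to1/2$ in probability.*

Polynomials $f_\pm$ cover GD with any number of steps, any step-size schedule, momentum, weight decay and iterate averaging. Exponentials cover gradient flow.

**Corollary 1 (Large steps save samples).** *Let $\lambda\in(0,1]$.*

*(a) For every $B\ge2$ there is $c>0$ such that $\alpha_c(B,\eta)=\alpha_{\rm GD}-c\eta+O(\eta^2)$ as $\eta\to0$. Hence there are fixed $\eta$ and $\alpha$ for which cyclic SGD beats chance and every method in Theorem 2.2 fails.*

*(b) For fixed $\eta$, the critical batch ratio $\alpha_c(B,\eta)/B$ tends to $\eta/(\lambda(2+\eta\lambda))$ as $B\to\infty$.*

In particular, with step-size $m$ and no noise, any batch ratio $\beta>1/3$ beats chance using finitely many batches.

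An expansion in the spirit of [Smith et al., 2021] gives intuition for (a); it plays no role in the proofs. To second order in $\eta$, the symmetric part of the logarithm of one epoch is $\eta\sum_bG_b-\frac{\eta^2}2\sum_bG_b^2$. The terms of $G_b^2$ that involve one sample twice shift its label from $y$ to $y-\eta/(2\beta)$. This moves toward the optimal spectral preprocessing, which is proportional to $y-\lambda$.

**Remark 2.3.** We locate the leading eigenvalue of the epoch matrix by a Schur complement, as in [Benaych-Georges and Nadakuditi, 2011] and, for non-Hermitian polynomials, [Belinschi et al., 2021]. We control the remaining spectrum with the comparison theorem of [Bandeira et al., 2023; Brailovskaya and van Handel, 2024]. That theorem was applied to Hermitian phase transitions in [Bandeira et al., 2024]. We invert the limiting operator by a Fock-space factorization of the kind used in [Haagerup, 1997]; related invertibility criteria appear in [Lehner, 2001].

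### 2.2 Sorting the data by label

So far the batches have been formed without looking at the labels. In *sorted SGD*, the first batch holds all positive samples and the second holds all negative ones. The update is Eq. 1 with $B=2$ and $n=N/2$. Every sample keeps the same weight, and $(G_1+G_2)/2=G$.

**Theorem 2.4 (Sorted batches).** *Fix an even $m$, and let $\lambda=1$, $\eta=162/551$ and $\alpha=1692/1525<1.11$. There is $C$ such that, for even $T$ with $C\log d\le T=O(\log d)$, the test error of sorted SGD converges in distribution to a random variable that is almost surely less than $1/2$.*

Ordering the data thus closes more than $60\%$ of the gap between $\alpha_{\rm GD}$ and the benchmark $1$. We have not optimized the constants.

## 3 Numerical Results

Table 2 evaluates Eq. 2 for noiseless labels. The entries come from the formula, not from simulations.

| $B$ | $\eta$ | $1+\theta_c^2$ | Third factor | $\alpha_c$ |
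|---|---|---|---|---|
| 1 | any | 1.296 | 1 | 1.296 |
| 2 | 0.3 | 1.252 | 1.020 | 1.277 |
| 2 | 1 | 1.196 | 1.082 | 1.294 |
| 10 | 1/15 | 1.196 | 1.048 | 1.254 |
| 10 | 1 | 1.000 | 3.333 | 3.333 |

*Table 2: The factors of the threshold.*

With unsorted batches the gain is a few percent, and too large a step reverses it. The gain concerns the onset of learning. Just above the threshold, $q$ is large and the advantage over chance is small.

## 4 Conclusions and Future Directions

We determined when cyclic SGD learns XOR with a quadratic network, how long it takes and what error it reaches. The step-size has no effect on the full-batch threshold. With two or more batches, it can take the threshold below that of every tuning of GD. Some questions remain.

- For $B\ge2$, we prove failure below $\alpha_c$ only for $O(\log d)$ steps. Longer runs require finer information near the edge of a non-normal spectrum.
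- Can some ordering of the data attain the benchmark $1/\lambda^2$?
- What are the thresholds under random reshuffling, and for the logistic loss?

# Appendix

## A Preliminaries

### A.1 A criterion for failure

**Lemma 1.** *Let $w_i=P_{a_i}w_i^0$, where the matrices $P_\pm\ne0$ are independent of the initialization. If $\max_j\|P_\pm^\top e_j\|/\|P_\pm\|_F\to0$ in probability, then $\mathrm{Err}(w)\to1/2$ in probability.*

*Proof.* Given $P_\pm$, each $w_i$ is a centered Gaussian vector, and the hypothesis gives $\mathbb E\sum_jw_i(j)^4=o\big((\mathbb E\|w_i\|^2)^2\big)$. The Gaussian small-ball bound is $\Pr(\|w_i\|^2\le\epsilon\,\mathbb E\|w_i\|^2)\le C\sqrt\epsilon$. Hence $\|w_i\|_\infty/\|w_i\|\to0$ in probability.

By Berry–Esseen, $\langle w_i,x\rangle/\|w_i\|$ is asymptotically standard Gaussian for a test point $x$. Let $x'$ be $x$ with its first coordinate flipped. It follows that $\langle w_i,x'\rangle/\langle w_i,x\rangle\to1$ in probability. Thus
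$$L(x):=\log\frac{\sum_{a_i=1}\langle w_i,x\rangle^2}{\sum_{a_i=-1}\langle w_i,x\rangle^2}$$
satisfies $L(x')-L(x)\to0$ in probability. Given $P_\pm$ and $x$ with $P_\pm^\top x\neq0$, the variable $L(x)$ is a translate of $\log\mathsf F$, which has a bounded density. So $\Phi(w,x)$ and $\Phi(w,x')$ have the same nonzero sign with probability tending to one. Their clean labels are opposite, which gives $\mathbb E|2\,\mathrm{Err}(w)-1|\to0$. ∎

### A.2 Linearization

We treat the neurons with $a_i=1$. Negating both $x(2)$ and $y$ preserves the data distribution, exchanges $e_+$ with $e_-$, and exchanges the two groups of neurons.

Condition on the labels and the first two coordinates of all samples. By Hoeffding's inequality, w.o.p. every function $f$ of $(y,\xi_+^2)$ satisfies
$$\frac1n\sum_{\text{batch }b}f=\mathbb E_bf+O(d^{-1/3}\max|f|).$$
For unsorted batches, $\mathbb E_b$ is the population expectation. For sorted batches, it is the expectation given the label of the batch. Note that $\xi_+\xi_-=0$ and $\mathbb E[\xi_\pm^2\mid y]=1\pm\lambda y$. Also $\|G_b\|\le C$ w.o.p., by the standard norm bound for random sign matrices.

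Let $\mathcal C$ be the cyclic shift of the batch index, $(\mathcal Cv)_{b+1}=v_b$. On $\mathbb C^B\otimes\mathbb C^d$, define
$$\mathcal A=\mathcal C\,\mathrm{diag}_b(I+\eta G_b).$$
When $B$ divides $T$, the matrix $P_T$ that maps $w_i^0$ to $w_i^T$ is the $(1,1)$ block of $\mathcal A^T$. Define $\mathcal A_0$ in the same way from coordinates $3,\dots,d$ alone.

Let $\Xi\in\mathbb R^{N\times2B}$ and $X\in\mathbb R^{N\times B(d-2)}$ be block diagonal. Their $b$-th blocks have one row for each sample of batch $b$, equal to $(\xi_+,\xi_-)/\sqrt n$ and $(x(3),\dots,x(d))/\sqrt n$ respectively. The nonzero entries of $\sqrt nX$ are still independent signs. Let $Y$ be the diagonal matrix of labels, let $D_k=(\zeta\mathcal C^{-1}-I)\otimes I_k$, and set
$$\mathcal H(\zeta)=\begin{pmatrix}D_2&0&-\Xi^\top\\0&D_{d-2}&-X^\top\\-\Xi&-X&Y/\eta\end{pmatrix},\qquad H(\zeta)=\begin{pmatrix}D_{d-2}&-X^\top\\-X&Y/\eta\end{pmatrix}.$$
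We label the two index sets of $H$ by $\mathrm c$ (coordinates) and $\mathrm s$ (samples).

Eliminating $Y/\eta$ from $\mathcal H$ leaves the Schur complement $\mathcal C^{-1}(\zeta-\mathcal A)$. Eliminating $H$ leaves $S(\zeta)=D_2-\Xi^\top[H^{-1}]_{\rm ss}\Xi$. Whenever $H$ and $S$ are invertible,
$$(\zeta-\mathcal A)^{-1}\mathcal C=\begin{pmatrix}0&0\\0&[H^{-1}]_{\rm cc}\end{pmatrix}+\begin{pmatrix}I\\ [H^{-1}]_{\rm cs}\Xi\end{pmatrix}S^{-1}\begin{pmatrix}I&\Xi^\top[H^{-1}]_{\rm sc}\end{pmatrix}.\tag{4}$$
Here $[H^{-1}]_{\rm cc}=(\zeta-\mathcal A_0)^{-1}\mathcal C$, and the second term has rank at most $2B$.

### A.3 Resolvent estimates

Put $h=\eta/\beta$. Given $\zeta,\theta_1,\dots,\theta_B\in\mathbb C$, define
$$\phi_b(y)=\frac{\eta y}{1-\theta_by},\qquad\omega_b=1+\mathbb E_b\phi_b,\qquad g=\big(\zeta\mathcal C^{-1}-\mathrm{diag}(\omega_b)\big)^{-1}\in\mathbb C^{B\times B}.$$
The function $\phi_b$ is evaluated only at labels that occur in batch $b$. We call $(\zeta,\theta_1,\dots,\theta_B)$ a *stable solution* if these quantities are defined and
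$$\theta_b=h\,g_{bb}\ \text{ for all }b,\qquad\mathcal K:=\big(\beta^{-1}|g_{bb'}|^2\,\mathbb E_{b'}|\phi_{b'}|^2\big)_{b,b'}\ \text{ has spectral radius}<1.\tag{5}$$
Let $M$ be the block-diagonal matrix that equals $g\otimes I_{d-2}$ on $\mathrm c$ and has diagonal entries $\phi_b(y)$ on $\mathrm s$.

Call a diagonal matrix $J$ *blockwise scalar* if it takes one value $J_b^{\rm c}$ on the coordinates of batch $b$ and one value $J_b^{\rm s}$ on its samples. Given a second stable solution, marked with primes, define a linear map on these matrices by
$$(\mathcal TJ)^{\rm s}_b=\beta^{-1}\sum_{k}g'_{kb}\,g_{kb}\,J_k^{\rm c},\qquad(\mathcal TJ)_b^{\rm c}=\mathbb E_b[\phi_b'\phi_b]\,J_b^{\rm s}.$$

**Lemma 2.** *Let the vectors $u,v$ and the blockwise scalar matrix $J$ be deterministic with bounded norms. The following hold w.o.p., uniformly over compact sets of stable solutions.*

*(a) $\|H^{-1}\|\le C$. If $H$ and $M$ are real symmetric, they have the same number of negative eigenvalues.*

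*(b) $u^\top H^{-1}v=u^\top Mv+O(d^{-1/8})$.*

*(c) $(H'^{-1}u)^\top J\,(H^{-1}v)=(M'u)^\top\big[(1-\mathcal T)^{-1}J\big](Mv)+O(d^{-1/8})$.*

*The same statements hold with $H,H',g,g'$ transposed.*

We use the following published result. Let $\ell_e$ denote the free creation operators on the full Fock space, so that $\ell_e^*\ell_f=\delta_{ef}$.

**Proposition 1** ([Bandeira et al., 2023; Brailovskaya and van Handel, 2024]). *Let $\mathbf Z=A_0+\sum_e\varepsilon_eA_e$, with Hermitian $D\times D$ coefficients and independent uniform signs $\varepsilon_e$. Set*
$$\mathbf Z_{\rm free}=A_0\otimes1+\sum_eA_e\otimes(\ell_e+\ell_e^*),\qquad\sigma^2=\Big\|\sum_eA_e^2\Big\|,\qquad\nu^2=\sup_{\|W\|_F\le1}\sum_e|\mathrm{tr}A_eW|^2 .$$
*For $t\ge1$, with probability at least $1-2De^{-t}$, every eigenvalue of $\mathbf Z$ lies within*
$$C\big(\sqrt{\nu\sigma}\log^{3/4}D+\nu^{1/3}\sigma^{2/3}t^{2/3}+\nu t\big)$$
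*of the spectrum of $\mathbf Z_{\rm free}$, where $C$ is universal.*

Every matrix $\mathbf H$ considered below has dimension $O(d)$ and contains a bounded number of copies of $X$ or $X^\top$. Its Hermitian dilation has $\sigma=O(1)$. It also has $\nu=O(d^{-1/2})$, because the coefficients have disjoint supports. Taking $t=\log^2d$ bounds the least singular value: w.o.p.,
$$s_{\min}(\mathbf H)\ge\|\mathbf H_{\rm free}^{-1}\|^{-1}-d^{-1/7}.\tag{6}$$

*Proof of Lemma 2.* **Factorization.** Write the random part of $H$ as $-\sum_e\varepsilon_eA_e$. Each $A_e$ is symmetric and has two nonzero entries, both equal to $n^{-1/2}$. Put $\mathbb L=\sum_eA_e\otimes\ell_e$. For every deterministic $W$,
$$\mathbb L^*W\mathbb L=\mathcal S(W):=\sum_eA_eWA_e .$$
If $W_{\rm cs}$ and $W_{\rm sc}$ vanish, then $\mathcal S(W)$ is blockwise scalar. Its value on the samples of a batch is $1/n$ times the trace of $W$ over the coordinates of that batch, and vice versa.

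The equations in Eq. 5 therefore say that the deterministic part of $H$ is $M^{-1}+\mathcal S(M)+O(d^{-1/3})$. Hence
$$H_{\rm free}=(1-\mathbb L^*M)\,M^{-1}\,(1-M\mathbb L)+O(d^{-1/3}).\tag{7}$$
Similarly, the map $\widehat{\mathcal T}J=\mathcal S(M'^\top JM)$ equals $\mathcal T+O(d^{-1/3})$ on blockwise scalar matrices, and
$$(\mathbb L^*M'^\top)^kJ(M\mathbb L)^k=\widehat{\mathcal T}^kJ .$$
Take the primed solution to be the complex conjugate of the unprimed one. Then $\mathcal T^2$ has the same spectral radius as $\mathcal K$, so $\|(M\mathbb L)^k\|^2=\|\widehat{\mathcal T}^kI\|$ decays geometrically. The same holds for $\|(\mathbb L^*M)^k\|$, since transposing $g$ leaves the spectral radius of $\mathcal K$ unchanged. It follows that $\widehat{\mathcal T}^k$ decays geometrically for any pair of stable solutions, and that
$$H_{\rm free}^{-1}=\sum_{j,k\ge0}(M\mathbb L)^jM(\mathbb L^*M)^k+O(d^{-1/3})$$
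is bounded. Eq. 6 gives $\|H^{-1}\|\le C$.

The same argument applies to $M^{-1}+t^2\mathcal S(M)-t\sum_e\varepsilon_eA_e$ for $t$ in a fine net of $[0,1]$. This joins $M^{-1}$ to $H+O(d^{-1/3})$ through matrices with bounded inverses, which proves (a).

**Free versions of (b) and (c).** For a deterministic vector $u$, we have $\|u^*\mathbb L\|^2=\|\mathcal S(uu^*)\|\le4\|u\|^2/n$. Therefore, up to operator-norm errors $O(d^{-1/3})$,
$$u^\top H_{\rm free}^{-1}v=u^\top Mv,$$
$$u^\top(H'^\top)_{\rm free}^{-1}\,J\,H_{\rm free}^{-1}v=\sum_{j,k\ge0}u^\top M'^\top(\mathbb L^*M'^\top)^jJ(M\mathbb L)^kMv .$$
For $k>j$, the middle product equals $(\widehat{\mathcal T}^jJ)(M\mathbb L)^{k-j}$. A deterministic row vector then multiplies $\mathbb L$, so these terms sum to $O(d^{-1/2})$. The terms with $j>k$ are handled symmetrically. The terms with $j=k$ give the main term of (c).

**Transfer.** Both quantities have the form $\mathbf u^\top\mathbf H^{-1}\mathbf v$, where
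$$\mathbf H=H\qquad\text{or}\qquad\mathbf H=\begin{pmatrix}H'^\top&-J\\0&H\end{pmatrix}.$$
We have shown that $\mathbf u^\top\mathbf H_{\rm free}^{-1}\mathbf v$ is within $O(d^{-1/3})$ of the claimed scalar $\mu_0$. Consider
$$\mathbf H_\mu=\begin{pmatrix}\mathbf H&\mathbf v\\\mathbf u^\top&\mu\end{pmatrix}.$$
If $|\mu-\mu_0|\ge d^{-1/8}$, the Schur complement formula bounds the inverse of its free version by $Cd^{1/8}$. By Eq. 6 and a $d^{-1}$-net, w.o.p. $\mathbf H_\mu$ is invertible for all such $\mu$ in a bounded disc. It is singular at $\mu=\mathbf u^\top\mathbf H^{-1}\mathbf v$, which is bounded by (a). This proves (b) and (c). Uniformity follows from a further net, since all quantities are Lipschitz on compact sets of stable solutions. ∎

## B Proof of Theorem 2.1

### B.1 The scalar equation

For unsorted batches we take $\theta_b=\theta$ for all $b$. Then $\omega_b=\omega:=1+\eta\theta/(1-\theta^2)$, and
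$$g=\sum_{j=1}^Bg_j\,\mathcal C^j,\qquad g_j=\frac{\omega^{j-1}\zeta^{B-j}}{\zeta^B-\omega^B}.$$
The equation $\theta=hg_B$ becomes
$$\zeta^B=\psi(\theta):=\omega^B+h\,\omega^{B-1}/\theta .$$
The function $\theta\psi(\theta)$ is a power series with nonnegative coefficients and constant term $h$. So $\psi$ is strictly convex on $(0,1)$. It diverges at both ends; let $\theta_*$ be its minimizer.

By Lagrange inversion, the equation has a solution $\theta(\zeta)=h\zeta^{-B}+\cdots$, a series in $\zeta^{-B}$ with nonnegative coefficients. This series converges for $|\zeta|^B>\psi(\theta_*)$ and inverts $\psi$ on $(0,\theta_*)$. On that domain $|\omega(\zeta)|\le\omega(|\zeta|)<|\zeta|$. Hence $\omega$, the $g_j$, and
$$\Gamma(\zeta,\zeta')=\sum_jg_j(\zeta)g_j(\zeta'),\qquad\kappa(\zeta,\zeta')=\frac{\mathbb E[\phi\phi']}\beta\,\Gamma=\frac{\eta^2(1+\theta\theta')}{\beta(1-\theta^2)(1-\theta'^2)}\,\Gamma$$
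are series in $1/\zeta$ and $1/\zeta'$ with nonnegative coefficients. Each row of $\mathcal K$ sums to $\kappa(\zeta,\bar\zeta)\le\kappa(|\zeta|,|\zeta|)$.

For $\theta\in(0,1)$, set $\gamma=\psi^{1/B}/\omega$, so that $\gamma^B-1=h/(\theta\omega)$. Define
$$\kappa_\circ(\theta)=\beta\,\frac{\theta^2(1+\theta^2)}{(1-\theta^2)^2}\sum_{j=0}^{B-1}\gamma^{2j}.$$
For $\theta<\theta_*$, this equals $\kappa(\zeta,\zeta)$ at $\zeta=\psi(\theta)^{1/B}$, so it increases strictly from $0$. Differentiating $\psi$ and applying AM–GM gives
$$\frac{\theta^2\psi'(\theta)}{h\,\omega^{B-1}}=\beta\,\frac{\theta^2(1+\theta^2)}{(1-\theta^2)^2}\big(1+(B-1)\gamma^B\big)-1\le\kappa_\circ(\theta)-1 .$$
Thus $\kappa_\circ\ge1$ on $[\theta_*,1)$, and $\{\kappa_\circ<1\}=(0,\theta_0)$ for some $\theta_0\le\theta_*$. Put $\rho_0=\psi(\theta_0)^{1/B}$. We conclude that
$$\theta(\zeta)\text{ is stable for all }|\zeta|>\rho_0,\qquad\kappa(\rho,\rho)\uparrow1\ \text{ as }\rho\downarrow\rho_0.\tag{8}$$

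By Lemma 2(b), uniformly on compact subsets of $\{|\zeta|>\rho_0\}$,
$$S(\zeta)=\bigoplus_\pm\big(\zeta\mathcal C^{-1}-\omega_\pm(\zeta)\big)+O(d^{-1/8}),\qquad\omega_\pm=1+\mathbb E[\phi\,\xi_\pm^2]=\omega\pm\frac{\eta\lambda}{1-\theta^2}.\tag{9}$$

**Lemma 3.** *The equation $\mathsf k=1$ has a unique root $\theta_c$, and $\mathsf A$ is strictly decreasing on $(0,\theta_c]$. The equation $\omega_+(\rho)=\rho$ has a root $\rho_1>\rho_0$ if and only if $\alpha>\alpha_c$. This root is unique, and $\theta=\theta(\rho_1)$ satisfies $\mathsf A(\theta)=\alpha$ and $\mathsf k(\theta)=\kappa(\rho_1,\rho_1)$.*

*Proof.* Write $\chi(s)=(s^B+1)/(s+1)$, which is nondecreasing for $s\ge1$, and let $u=s-1$. We have $s'(\theta)\ge-u^2/\lambda$. Wherever $\mathsf k\le1$ we also have $\theta/\lambda\le1/\chi$, and so
$$\frac{d\log\mathsf k}{d\log\theta}\ \ge\ 1-u^2\frac{\chi'(s)}{\chi(s)^2}\ \ge\ 1-\frac{(B-1)u^3+(2B-1)u^2}{(1+u)^{B+1}}\ >\ 0.$$
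The last step uses $\binom{B+1}3\ge B-1$ and $\binom{B+1}2\ge2B-1$. Since $\mathsf k$ runs from $0$ to $\infty$, it crosses $1$ exactly once.

Note that $s(\theta)=\omega_+/\omega$. The equation $\omega_+=\psi^{1/B}$ therefore says $\gamma=s$, which is equivalent to $s^B-1=h/(\theta\omega)$. This rearranges to $\mathsf A(\theta)=\alpha$. When it holds, $\kappa_\circ(\theta)=\mathsf k(\theta)$, because $\chi=\sum_js^{2j}/\sum_js^j$.

Roots $\rho_1>\rho_0$ thus correspond to solutions of $\mathsf A(\theta)=\alpha$ in $(0,\theta_c)$. For each $\alpha$ there is at most one, since $\omega_+(\rho)/\rho$ is strictly decreasing. Hence $\mathsf A$ is injective on $(0,\theta_c)$. It is continuous and diverges at $0$, so it is strictly decreasing. ∎

The product form in Eq. 2 is $\mathsf A(\theta_c)\mathsf k(\theta_c)$. For $\alpha>\alpha_c$, we define
$$\tau=\frac1{2\log(\rho_1/\rho_0)}.\tag{10}$$

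### B.2 Growth of the noise

**Lemma 4.** *Let $T=O(\log d)$ be a multiple of $B$. For every sufficiently small fixed $\epsilon>0$, w.o.p.*
$$\|\mathcal A_0^T\|\le C(\rho_0+\epsilon)^T,\qquad\big\|[\mathcal A_0^T]_{11}\big\|_F\ge c\sqrt d\,(\rho_0-\epsilon)^T.$$

*Proof.* By Eq. 8, Lemma 2(a) and $\|\mathcal A_0\|\le C$, the resolvent of $\mathcal A_0$ is bounded on $|\zeta|\ge\rho_0+\epsilon$. Cauchy's formula gives the first bound.

Let $I_{\rm c}$ and $I_{\rm s}$ be the projections on the two index sets. The definition of $\mathcal T$ gives
$$(1-\mathcal T)^{-1}I_{\rm c}=\frac{I_{\rm c}+\beta^{-1}\Gamma I_{\rm s}}{1-\kappa}.\tag{11}$$
Apply Lemma 2(c) with $J=I_{\rm c}$ and with $u=v$ ranging over the basis vectors of $\mathrm c$. Each main term equals $\Gamma/(1-\kappa)$. Cauchy's formula in both variables yields
$$\frac{\|\mathcal A_0^t\|_F^2}{B(d-2)}=\big[(\zeta\zeta')^{-t-1}\big]\frac{\Gamma}{1-\kappa}+O\big(d^{-1/8}(\rho_0+\epsilon)^{2t}\big),\tag{12}$$
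where the brackets extract a coefficient.

Write $1/(1-\kappa)=\sum U_{t,t'}\zeta^{-t}\zeta'^{-t'}$. The series $\Gamma$ contains the term $(\zeta\zeta')^{-1}$, so the main term of Eq. 12 is at least $U_{t,t}$. The array $U$ is symmetric, and $U_{1,1}>0$. It is a weighted count of sequences of steps with positive coordinates, so concatenation gives $U_{t+k,\,t'+k'}\ge U_{t,t'}U_{k,k'}$.

By Fekete's lemma, $U_{t,t}^{1/(2t)}$ converges to its supremum $\varrho$. Moreover,
$$U_{t,t'}^2=U_{t,t'}U_{t',t}\le\varrho^{2(t+t')}.$$
If $\varrho<\rho_0$, then $1/(1-\kappa(\rho,\rho))$ would stay bounded as $\rho\downarrow\rho_0$, contradicting Eq. 8. Hence $U_{t,t}\ge c(\rho_0-\epsilon)^{2t}$. For $t=O(\log d)$ and small $\epsilon$, this dominates the error in Eq. 12.

Finally, $\mathcal A_0^{T+B}$ is block diagonal. Each block is $[\mathcal A_0^T]_{11}$ multiplied on its two sides by a total of $B$ bounded factors. Thus $\|[\mathcal A_0^T]_{11}\|_F\ge c\|\mathcal A_0^{T+B}\|_F$, which gives the second bound. ∎

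### B.3 Proof of failure

Let $\bar\rho=\rho_0$ if $\alpha\le\alpha_c$, and $\bar\rho=\rho_1$ otherwise. The limiting blocks in Eq. 9 are singular exactly when $\zeta^B=\omega_\pm(\zeta)^B$. For $|\zeta|>\bar\rho$, Lemma 3 gives
$$|\omega_\pm(\zeta)|\le\omega_+(|\zeta|)<|\zeta|.$$
So $S^{-1}$ is bounded w.o.p. on compact subsets of that region. Integrating Eq. 4 over the circle $|\zeta|=\bar\rho+\epsilon$ gives
$$\big\|P_T-0\oplus[\mathcal A_0^T]_{11}\big\|_F\le C(\bar\rho+\epsilon)^T.$$

In case (i), and in case (ii) with $\limsup T/\log d<\tau$, we have $(\bar\rho/\rho_0)^T\le d^{1/2-c}$. For small $\epsilon$, Lemma 4 then gives $\|P_T\|/\|P_T\|_F\to0$ w.o.p. The same holds for the negative neurons. Lemma 1 shows that $\mathrm{Err}(w^T)\to1/2$.

### B.4 Proof for the test error

Suppose that $\alpha>\alpha_c$ and $\liminf T/\log d>\tau$.

**The leading eigenvalue.** The series $\omega_+=1+\eta\lambda+\eta h\zeta^{-B}+\cdots$ has nonnegative coefficients. Hence $|\omega_+(\zeta)|=\omega_+(|\zeta|)$ only when $\zeta^B>0$. Also $|\omega_-(\zeta)|<\omega_+(|\zeta|)$ always, since $|1-\eta\lambda|<1+\eta\lambda$.

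For small $\epsilon$, the only zeros of the limiting determinant in $|\zeta|\ge\rho_1-\epsilon$ are therefore the $B$ roots of $\zeta^B=\rho_1^B$. They are simple because $\omega_+'(\rho_1)\le0$. By Eq. 9 and Rouché's theorem, $\det S$ has one simple zero within $O(d^{-1/8})$ of each root, and no others in this region.

Let $\mathbf e=\mathbf 1\otimes e_+$ and $c_1=1/(1-\omega_+'(\rho_1))>0$. The residue of $S^{-1}$ near $\rho_1$ is $\frac{c_1}B\mathbf e\mathbf e^\top+O(d^{-1/8})$.

Now compute $P_T$ from Eq. 4, moving the contour of the second term to $|\zeta|=\rho_1-\epsilon$. The $B$ poles contribute equally, because
$$\zeta^T[(\zeta-\mathcal A)^{-1}]_{11}\,d\zeta=\zeta^{T+B-1}(\zeta^B-P_B)^{-1}d\zeta$$
is invariant under rotation by $B$-th roots of unity. The remaining integral and the first term have total Frobenius norm at most
$$C(\rho_1-\epsilon)^T+C\sqrt d\,(\rho_0+\epsilon)^T=o(\rho_1^T).$$
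Since $(1+O(d^{-1/8}))^T\to1$, we obtain w.o.p.
$$P_T=\rho_1^T\big(c_1(e_++r)(e_++l)^\top+E\big),\qquad\|E\|_F\to0.\tag{13}$$
Here $r$ is one batch block of $[H(\rho_1)^{-1}]_{\rm cs}\Xi\mathbf e$, and $l$ is one batch block of the same expression with $H^\top$.

**The noise vectors.** Apply Lemma 2(c) with $u=v=(0,\Xi\mathbf e)$ and with $J$ the projection on the coordinates of one batch. The map $\mathcal T$ commutes with the cyclic shift, so every batch gives the same limit. Summing over batches and using Eq. 11,
$$\|r\|^2\to\frac{\Gamma\,\mathbb E[\phi^2\xi_+^2]}{\beta(1-\kappa)}=\frac\kappa{1-\kappa}\cdot\frac{\mathbb E[\phi^2(1+\lambda y)]}{\mathbb E[\phi^2]}=q.$$
Likewise $\|l\|^2\to q$. Since $M_{\rm cs}=0$, Lemma 2(b) gives $\|r\|_\infty,\|l\|_\infty=O(d^{-1/8})$.

Write $r_\pm,l_\pm$ for these vectors in the two groups of neurons. We have $r_\pm=V_\pm\boldsymbol\xi_\pm/\sqrt n$, where $\boldsymbol\xi_\pm\in\mathbb R^N$ lists the values of $\xi_\pm$ on the training set. The matrices $V_\pm$ depend only on $(X,Y)$ and are bounded w.o.p. Given $X$, $Y$ and the clean labels, the vectors $\boldsymbol\xi_\pm$ have disjoint supports and independent uniform signs. Conditionally,
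$$\mathbb E\langle r_+,r_-\rangle^2\le4\|V_+^\top V_-\|_F^2/n^2=O(1/d).$$
By the central limit theorem over the test point, $(\langle r_+,x\rangle,\langle r_-,x\rangle)$ converges to $\sqrt q\,(Z_1,Z_2)$. It is independent of $(\xi_+,\xi_-)$.

**The classifier.** By Eq. 13, a neuron with $a_i=\pm1$ satisfies
$$\sqrt d\,\rho_1^{-T}w_i^T=c_1\sqrt{1+q}\;z_i\,(e_\pm+r_\pm)+o_{\Pr}(1),$$
where the $z_i$ are independent standard Gaussians, independent of the data. Up to a positive factor, the output therefore converges to
$$\mathsf F\,(\xi_++\sqrt qZ_1)^2-(\xi_-+\sqrt qZ_2)^2,\qquad\mathsf F=\frac{\sum_{a_i=1}z_i^2}{\sum_{a_i=-1}z_i^2}.$$
Given $\mathsf F$, this limit has no atom at zero. The pair $(|\xi_+|,|\xi_-|)$ equals $(\sqrt2,0)$ when the clean label is positive and $(0,\sqrt2)$ otherwise. This gives the formula in Eq. 3.

If the shift $\sqrt{2/q}$ is replaced by zero, the two probabilities in Eq. 3 sum to one. Shifting a centered Gaussian strictly lowers the probability of every symmetric interval. The limit is thus below $1/2$. ∎

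## C Proofs of Theorem 2.2 and Corollary 1

*Proof of Theorem 2.2.* Use Appendix A with $B=1$, $\eta=1$ and $\zeta=1+z$, where $\mathrm{Im}\,z>0$. Then $(\zeta-\mathcal A)^{-1}=(z-G)^{-1}$, and the equation in Eq. 5 is
$$z=\frac1{\alpha\theta}+\frac\theta{1-\theta^2}.$$
This is a cubic in $\theta$ with no real root. For large $z$ it has a root near $1/(\alpha z)$. By continuity, it has a root with $\mathrm{Im}\,\theta<0$ for every $z$ in the upper half-plane. Taking imaginary parts gives
$$\alpha|\theta|^2(1+|\theta|^2)<|1-\theta^2|^2,\tag{14}$$
which is exactly the stability condition.

The matrix $S^{-1}$ is a block of $(z-G)^{-1}$, so its norm is at most $1/\mathrm{Im}\,z$. Lemma 2(b) and Eq. 4 give, w.o.p. and uniformly in $j\ge3$,
$$e_j^\top(z-G)^{-1}e_j\to\alpha\theta,\qquad e_\pm^\top(z-G)^{-1}e_\pm\to\frac{\alpha\theta(1-\theta^2)}{1-\theta^2\mp\alpha\lambda\theta}.$$
So the spectral measures of $G$ at these vectors converge weakly in probability, uniformly in $j$. We next determine the atoms of the limits.

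A zero of either denominator is real. Since $\alpha<\alpha_{\rm GD}=(1-\theta_{\rm GD}^2)/(\lambda\theta_{\rm GD})$, its modulus exceeds $\theta_{\rm GD}$. At such a zero, the non-strict form of Eq. 14 would read $1+\theta^2\le\alpha\lambda^2$. This is false, because $\alpha\lambda^2<1+\theta_{\rm GD}^2$. The three limiting transforms are therefore bounded as long as $\theta$ is bounded.

If $|\theta|\to\infty$, then $z\to0$, and $z$ times each transform tends to $1-\alpha$. So the limiting measures have no atoms, except possibly at $0$ when $\alpha<1$.

When $\alpha<1$, the kernel of $G$ has dimension at least $cd$. The nonzero eigenvalues of $G$ then have modulus at least the least eigenvalue of the Gram matrix $(\langle x_k,x_{k'}\rangle/N)_{k,k'}$. That eigenvalue converges to $(\alpha^{-1/2}-1)^2>0$ [Bai and Yin, 1993].

Let $Q_u$ be the projection on the eigenspace of $G$ with eigenvalue $u$. In all cases, we have shown that
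$$\delta:=\max_{j\le d}\,\max_u\frac{\|Q_ue_j\|^2}{\mathrm{rank}\,Q_u}\to0\quad\text{in probability}.$$
For every function $f$,
$$\|f(G)e_j\|^2=\sum_uf(u)^2\|Q_ue_j\|^2\le\delta\,\|f(G)\|_F^2 .$$
Lemma 1 completes the proof. ∎

*Proof of Corollary 1.* (a) At $\eta=0$ we have $s=1$ and $\theta_c=\theta_{\rm GD}$. At this point,
$$\partial_\theta\log\mathsf k>0,\qquad\partial_\eta\log\mathsf k=\frac{(B-1)\lambda}{2(1-\theta_{\rm GD}^2)}>0 .$$
By the implicit function theorem, $\theta_c$ is smooth in $\eta$ and has a negative derivative at $0$. The third factor in Eq. 2 is $1+O(\eta^2)$. The expansion follows.

(b) Since $s\ge1+\eta\lambda/(1+\eta)$, we have $\chi(s)\to\infty$ uniformly in $\theta$ as $B\to\infty$. Hence $\theta_c\to0$ and $s_c\to1+\eta\lambda$. By Eq. 2,
$$\frac{\alpha_c}B=\frac{1+\theta_c^2}{\lambda^2}\cdot\frac{(s_c-1)(s_c^B+1)}{(s_c+1)(s_c^B-1)}\to\frac{\eta}{\lambda(2+\eta\lambda)}.\qquad∎$$

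## D Proof of Theorem 2.4

Write $G_1=W_+$ and $G_2=-W_-$, where $W_\pm\succeq0$. For the positive neurons, one epoch applies $P_2=A_2A_1$, with $A_1=I+\eta W_+\succ0$ and $A_2=I-\eta W_-$.

**A stable solution.** Here $\beta=846/1525$, $\phi_1=\eta/(1-\theta_1)$ and $\phi_2=-\eta/(1+\theta_2)$. With $\Delta=\zeta^2-\omega_1\omega_2$,
$$g=\frac1\Delta\begin{pmatrix}\omega_2&\zeta\\\zeta&\omega_1\end{pmatrix}.$$
Take $\zeta=\rho:=\sqrt{65/29}$, $\theta_1=10/19$ and $\theta_2=1$. Then
$$\omega_1=\frac{47}{29},\qquad\omega_2=\frac{470}{551},\qquad\Delta=\frac{13725}{15979}=h\,\omega_1,$$
so $\theta_b=hg_{bb}$ for both batches. Entrywise,
$$\mathcal K=\frac1{\beta\Delta^2}\begin{pmatrix}\omega_2^2\phi_1^2&\rho^2\phi_2^2\\\rho^2\phi_1^2&\omega_1^2\phi_2^2\end{pmatrix}\le\begin{pmatrix}0.69&0.12\\2.12&0.14\end{pmatrix}.$$
Since $0.31\cdot0.86>0.12\cdot2.12$, the spectral radius is less than one.

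Differentiating the equations $\theta_b=hg_{bb}$ gives
$$(I-\mathcal K)\,\frac{d\theta}{d\zeta}=-h\,\big((g\,\mathcal C g)_{bb}\big)_b .$$
By the implicit function theorem, the solution extends analytically and stably to a neighborhood of $\rho$. The entries of $g$ and $(I-\mathcal K)^{-1}$ are positive, so $\theta_1$ and $\omega_1$ decrease in $\zeta$.

By Lemma 2(b), in this neighborhood,
$$S=\begin{pmatrix}1-2\omega_1&\zeta\\\zeta&-1\end{pmatrix}\oplus\begin{pmatrix}-1&\zeta\\\zeta&1-2\omega_2\end{pmatrix}+O(d^{-1/8}).$$
The first block, which corresponds to $e_+$, has determinant $2\omega_1-1-\zeta^2$. This vanishes at $\rho$ and has a negative derivative there. The second block has a negative determinant.

**The rest of the spectrum.** Fix a real $\zeta$ slightly below $\rho$, and let $\mathrm{neg}(\cdot)$ count negative eigenvalues. Since $B=2$, the matrices $\mathcal H$, $H$, $M$ and $S$ are real symmetric. The last display gives $\mathrm{neg}(S)=3$. Lemma 2(a) gives
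$$\mathrm{neg}(H)=\mathrm{neg}(M)=d-2+\mathrm{neg}(Y).$$
Comparing the two Schur complements of $\mathcal H$,
$$d+1=\mathrm{neg}\begin{pmatrix}-A_1&\zeta I\\\zeta I&-A_2\end{pmatrix}=d+\mathrm{neg}(\zeta^2A_1^{-1}-A_2).$$
So exactly one eigenvalue of $A_1^{1/2}A_2A_1^{1/2}$ exceeds $\zeta^2$.

After a zero coordinate is removed, each $W_\pm$ is a sample covariance matrix with independent coordinates and population covariance $\mathrm{diag}(2,1,\dots,1)$. When a population spike is at most $1+\beta^{-1/2}$, the largest sample eigenvalue converges to $(1+\beta^{-1/2})^2$ [Baik and Silverstein, 2006]. This applies because $\beta<1$, and it gives $\eta\|W_\pm\|\le1.62$ with probability tending to one. Hence
$$A_1^{1/2}A_2A_1^{1/2}\succeq-(0.62)(2.62)\,I\succeq-1.63\,I,\qquad\text{and }1.63<\zeta^2 .$$
The matrix $P_2$ is similar to this symmetric matrix, through a transformation with bounded condition number. All its eigenvalues but one have modulus at most $\zeta^2<\rho^2$.

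**The classifier.** By Rouché's theorem, the remaining eigenvalue is $\rho^2+O(d^{-1/8})$. The limiting residue of $S^{-1}$ at $\rho$ is a positive multiple of $\mathbf e\mathbf e^\top$, where now $\mathbf e=(1,\rho)^\top\otimes e_+$. For even $T$ with $C\log d\le T=O(\log d)$, Eq. 4 therefore gives Eq. 13, with $\rho$ in place of $\rho_1$ and a different constant $c_1>0$.

By Lemma 2(b) and (c), the vectors $r$ and $l$ have vanishing sup-norms, and their Euclidean norms converge to positive constants. The epoch matrix of the negative neurons is $(I+\eta W_-)(I-\eta W_+)$. Its transpose has the form just analyzed, with the classes exchanged, so it has the same growth rate $\rho$.

The last two steps of Section B.4 now apply. Up to a positive factor, the output converges to
$$c_2\,\mathsf F\,(\xi_++\sqrt{q_+}Z_1)^2-(\xi_-+\sqrt{q_-}Z_2)^2$$
for constants $c_2,q_+,q_->0$. Given $\mathsf F$, the two class-conditional errors would sum to one if $\xi_\pm$ were replaced by zero. Each shift strictly lowers the corresponding error, so the limiting test error is less than $1/2$. ∎
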